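\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\EX{\mathbb{E}}
\def\EP{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\hW{\widehat{W}}
\def\Search{\mathrm{Search}}

\begin{document}
\title{Online Estimation of Wasserstein Distances and Transport Maps in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport between continuous distributions is usually estimated by
solving a transport problem on samples, at a cost that grows much faster than
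the sample size $n$. We study an online algorithm for the unregularized
quadratic cost in fixed dimension $d$, called MIDpoint AScent (MIDAS), which
reads each sample once. For arbitrary compactly supported distributions it
estimates the squared Wasserstein distance at the rate of the exact plug-in
estimator, which is $n^{-2/d}$ for $d\ge5$. If the densities are bounded, its
expected running time is $O(n\log^{d+3}n)$. A lower bound on the same class
shows that accuracy $\delta$ costs $\delta^{-\max(2,d/2)}$ samples and
operations, up to logarithms. For smooth transport maps on the torus and
$d\ge3$, the last iterate attains the minimax rate in expected time
$O(n\log^3n)$. The analysis rests on the regularity of the dual potential
halfway between the two distributions, and on the fact that a fresh random
sample makes each nonconvex inner minimization cheap.
\end{abstract}

\section{Introduction}

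Let $\T^d=\R^d/\Z^d$ be the flat torus with distance
$\|x-y\|=\min_{k\in\Z^d}|x-y-k|$, and let $\alpha,\beta$ be unknown probability
measures on it. We observe pairs $\{(x_t,y_t):t=1,\ldots,n\}$ drawn i.i.d.\ from
$\alpha\otimes\beta$. The task is to estimate the squared Wasserstein distance
\begin{equation}
W=W_2^2(\alpha,\beta)=\min_{\pi}\iint\|x-y\|^2\,d\pi(x,y),
\end{equation}
where $\pi$ ranges over the couplings of $\alpha$ and $\beta$, and also the
optimal transport map when there is one. On $[0,1/2]^d$ the torus distance is
Euclidean. After rescaling, this setting therefore contains all compactly
supported distributions on $\R^d$.

These quantities serve as losses in generative modelling and as alignments in
domain adaptation, and their statistical theory is well developed. The distance
between the empirical measures has error $O(n^{-2/d})$ for $d\ge5$
\cite{Chizat}, which is optimal up to logarithms \cite{MNW}. The minimax rate
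for smooth maps is also known \cite{HR,MBNW}. The estimators behind these rates
are expensive. For instance, when $d\ge5$, accuracy $\delta$ needs about
$\delta^{-d/2}$ samples, but their cost matrix already has $\delta^{-d}$
entries. Narrowing the gap between the statistical and the computational cost
is the subject of \cite{Chizat,Muzellec,PNW,Vacher}.

Online methods are natural candidates for closing it. Mensch and Peyr\'e
\cite{MP} describe the computation of transport distances between general
distributions as an open problem, and approach it from sample streams. Their
algorithm, like those of \cite{Genevay,WPS} for two continuous distributions,
solves an entropically regularized problem. Its guarantees degenerate as the
regularization vanishes.

In this paper we show that an online algorithm can attain the optimal
statistical rates for the unregularized problem with polylogarithmic expected
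work per sample. For the distance, the error bound needs no assumption on
$\alpha,\beta$, and the time bound needs only bounded densities. For the map we
use the periodic version of the smooth model of \cite{HR}. We are not aware of
an earlier estimator, online or batch, that attains these rates in time
$n\,\mathrm{polylog}(n)$ in every fixed dimension. Our constants grow at least
exponentially with $d$.

Section \ref{sec:main} defines the algorithm and states the results, with
examples in Euclidean space. Section \ref{sec:related} compares them with
earlier work. Section \ref{sec:tech} gives the error decomposition and the
technical estimates, Section \ref{sec:proofs} proves the main results, and
Section \ref{sec:conclusion} lists what remains open. The Appendix proves two
lemmas on the structure of optimal plans.

\section{Main Results}\label{sec:main}

We represent points of $\T^d$ in $[0,1)^d$ and identify functions on $\T^d$ with
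periodic functions on $\R^d$. Running time counts arithmetic operations and
comparisons on reals, memory accesses and samples. We take $n\ge2$. The letter
$C$ denotes constants that depend only on $d$ and the smoothness index $s$,
unless stated otherwise.

For a continuous periodic $\psi$, define
\begin{equation}\label{eq:loss}
\ell(\psi,x,y)=\min_{z\in\R^d}\{2|x-z|^2+\psi(z)\}
+\min_{z'\in\R^d}\{2|y-z'|^2-\psi(z')\}
\end{equation}
and $\cD(\psi)=\iint\ell(\psi,x,y)\,d\alpha(x)d\beta(y)$. Both minima are
periodic in their arguments. Choosing nearest representatives of $x,y$ and
$z=z'=(x+y)/2$ gives $\ell(\psi,x,y)\le\|x-y\|^2$. Since $\ell$ is a function
of $x$ plus a function of $y$, integration against an optimal coupling yields
\begin{equation}\label{eq:gap}
\cG(\psi):=W-\cD(\psi)\ge0 .
\end{equation}
We call $\psi$ a {\em midpoint potential} if $\cG(\psi)=0$.

For $s\ge2$ and $k=\lceil s\rceil-1$, let
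\[
[\psi]_s=\sup_{z\ne z'}\frac{\|\nabla^k\psi(z)-\nabla^k\psi(z')\|_{\rm op}}{|z-z'|^{s-k}} .
\]
A function is {\em locally $C^s$} if this supremum is finite on bounded sets.
The usual Kantorovich potentials can have kinks. We work at the midpoint
because of the following form of Ilmanen's lemma (see \cite{Bernard,BB}).

\begin{proposition}\label{prop:mid}
Every pair $\alpha,\beta$ has a midpoint potential $\psi^*$ with $[\psi^*]_2\le4$.
\end{proposition}

Fix $s\ge2$. Let $\{1\}\cup\{\phi_\lambda:\lambda\in\Lambda_j,\ j\ge0\}$ be a
periodized tensor-product Daubechies basis of $L^2(\T^d)$, of class $C^2$ and
with vanishing moments up to degree $\lceil s\rceil$. Here
$|\Lambda_j|=(2^d-1)2^{jd}$. We use the following standard facts
\cite{Cohen,Daubechies}, in which $c_0=c_0(d,s)\ge1$.
\begin{itemize}
\item[(W1)] Each point lies in the supports of at most $c_0$ wavelets of level
$j$, and $\|\nabla^i\phi_\lambda\|_\infty\le c_02^{j(i+d/2)}$ for
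$\lambda\in\Lambda_j$ and $i=0,1,2$.
\item[(W2)] $|\langle\psi,\phi_\lambda\rangle|\le c_0[\psi]_s2^{-j(s+d/2)}$ for
$\lambda\in\Lambda_j$.
\item[(W3)] $c_0^{-1}\|\nabla\psi\|_2^2\le\sum_j4^j\sum_{\lambda\in\Lambda_j}
\langle\psi,\phi_\lambda\rangle^2\le c_0\|\nabla\psi\|_2^2$ for $\psi\in H^1(\T^d)$.
\item[(W4)] The two-scale relation evaluates a wavelet of level at most $L$ at
a point of $2^{-L}\Z^d$ in $O(L)$ operations.
\end{itemize}
Given $A>0$ and integers $1\le J\le L$, put $b_j=A2^{-j(s+d/2)}$ and
\[
\cB=\Bigl\{\sum_{j=0}^J\sum_{\lambda\in\Lambda_j}\theta_\lambda\phi_\lambda:
|\theta_\lambda|\le b_j\Bigr\},\qquad
M=4+c_0^2A\sum_{j=0}^J2^{j(2-s)},\qquad \tau_l=\frac{Md}{8}\,4^{-l}.
\]
By (W1), every $\psi\in\cB$ satisfies
\begin{equation}\label{eq:apriori}
\|\psi\|_\infty\le2c_0^2A,\qquad\|\nabla^2\psi\|_\infty\le M-4 .
\end{equation}
The minimizations in (\ref{eq:loss}) need not be convex for $\psi\in\cB$. We
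solve them by refining a grid.

\begin{definition}\label{def:search}
For $\psi\in\cB$ and $x\in[0,1)^d$, let $F(z)=2|x-z|^2+\psi(z)$. Start from
$U_0=\{0,1\}^d$ and form the sets
\[
S_l=\{z\in U_l:F(z)\le\min_{U_l}F+\tau_l\},\qquad
U_{l+1}=S_l+2^{-l-1}\{-1,0,1\}^d .
\]
Then $\Search(\psi,x)$ is the lexicographically first minimizer of $F$ on $U_L$.
\end{definition}

\begin{definition}\label{def:midas}
Given step sizes $\gamma_{t,j}>0$, MIDpoint AScent (MIDAS) generates functions
$\psi_t=\sum_\lambda\theta_{t,\lambda}\phi_\lambda\in\cB$, starting from
$\psi_1=0$. At step $t$ it computes $z_t=\Search(\psi_t,x_t)$ and
$z_t'=\Search(-\psi_t,y_t)$. For $\lambda\in\Lambda_j$ and $j\le J$ it sets
\begin{equation}\label{eq:update}
\theta_{t+1,\lambda}=\mathrm{Proj}_{[-b_j,b_j]}
\bigl[\theta_{t,\lambda}+\gamma_{t,j}(\phi_\lambda(z_t)-\phi_\lambda(z'_t))\bigr].
\end{equation}
With $v_t=2|x_t-z_t|^2+2|y_t-z'_t|^2+\psi_t(z_t)-\psi_t(z_t')$ and
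$w_t=\frac{2t}{n(n+1)}$, its outputs are
\[
\hW_n=\sum_{t=1}^nw_tv_t,\qquad \widehat T_n(x)=2\,\Search(\psi_{n+1},x)-x .
\]
\end{definition}

A step changes $O(J)$ coefficients, and the sample is then discarded. Our first
theorem bounds the error and the running time in general.

\begin{theorem}\label{thm:general}
(a) Suppose that some midpoint potential satisfies $c_0[\psi^*]_s\le A$, and let
$\gamma_{t,j}=b_j/\sqrt n$. Then
\[
\EX|\hW_n-W|\le CA\Bigl(2^{-Js}+\frac1{\sqrt n}\sum_{j=0}^J2^{j(d/2-s)}\Bigr)+4\tau_L .
\]
(b) For any step sizes, the running time is at most $Cn2^{Ld}L^2$. If $\alpha$
and $\beta$ have densities bounded by $\rho$, its expectation is at most
$C(2^{Jd}+n\rho M^dL^3)$.
\end{theorem}

By Proposition \ref{prop:mid}, the hypothesis of (a) always holds for $s=2$ and
$A=4c_0$. The resulting algorithm depends only on $n$ and $d$.

\begin{corollary}\label{cor:all}
Let $s=2$, $A=4c_0$, $J=\lceil\log_2n/\max(d,4)\rceil$,
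$L=J+\lceil\frac12\log_2M\rceil$ and $\gamma_{t,j}=b_j/\sqrt n$. For all
$\alpha,\beta$,
\begin{equation}\label{eq:rate}
\EX|\hW_n-W|\le C\begin{cases}n^{-1/2},&d\le3,\\ n^{-1/2}\log n,&d=4,\\
n^{-2/d},&d\ge5,\end{cases}
\end{equation}
and the running time is at most $Cn^2(\log n)^{d/2+2}$. If both densities are
bounded by $\rho$, the expected running time is at most $C\rho\,n(\log n)^{d+3}$.
\end{corollary}

The densities here may be discontinuous and may vanish, and their supports are
arbitrary. Bounding them does not make the statistical problem easier.

\begin{theorem}\label{thm:lower}
Let $\rho_d=(4+\sqrt{d+8})^d$. There is $c=c(d)>0$ such that, for all large $n$
and every estimator $\widetilde W$ based on $n$ pairs, some $\alpha,\beta$ with
densities bounded by $\rho_d$ satisfy
\[
\EX|\widetilde W-W|\ge c\max\bigl\{n^{-1/2},\ n^{-2/d}(\log n)^{-2}\bigr\}.
\]
\end{theorem}

On this class, accuracy $\delta$ thus requires $\delta^{-\max(2,d/2)}$ samples
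up to logarithms, and MIDAS needs no more operations than that, again up to
logarithms.

With decaying step sizes, the same algorithm learns smooth transport maps.

\begin{assumption}\label{ass:smooth}
For some $s>2$ and $\kappa\ge1$, the density of $\alpha$ takes values in
$[\kappa^{-1},\kappa]$, and $\beta$ is the image of $\alpha$ under
$T=\nabla\varphi$ modulo $\Z^d$. Here $u=\varphi-|\cdot|^2/2$ is periodic,
$[u]_s\le\kappa$, and $\kappa^{-1}I\preceq\nabla^2\varphi\preceq\kappa I$.
\end{assumption}

\begin{theorem}\label{thm:map}
There are $A,\mu,C$, depending only on $d,s,\kappa$, with the following
property. Let $J=\lceil\log_2n/(2s-4+d)\rceil$, $L=\lceil\log_2n\rceil$ and
$\gamma_{t,j}=\mu4^{-j}/(t+1)$. Under Assumption \ref{ass:smooth},
\[
\EX\int|\widehat T_n-T|^2d\alpha\le Cr_n,\qquad
\EX|\hW_n-W|\le C(r_n+n^{-1/2}),
\]
where $r_n=n^{-\frac{2s-2}{2s-4+d}}$ for $d\ge3$, $r_n=(\log n)/n$ for $d=2$, and
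$r_n=1/n$ for $d=1$. The expected running time is at most $Cn\log^3n$, and at
most $Cn^{d/(2s-4+d)}$ coefficients are stored. Evaluating $\widehat T_n$ at a
new point $x\sim\alpha$ takes expected time at most $C\log^3n$.
\end{theorem}

For $d\ge3$, $r_n$ equals the minimax lower bound of H\"utter and Rigollet
\cite{HR} for maps of smoothness $s-1$. Their hard instances have a uniform
source and perturb the identity by bumps supported inside the unit cube, so
they are also instances on the torus.

\subsection{Examples in Euclidean space}

Corollary \ref{cor:all} applies to compactly supported distributions on $\R^d$
by rescaling. Smoothness can be exploited there too, with no periodicity, no
strong convexity and no lower bound on the densities.

\begin{proposition}\label{prop:euclid}
Let $\alpha,\beta$ be supported in the ball of radius $1/10$ about the origin.
Suppose that $\beta$ is the image of $\alpha$ under $\nabla\varphi$, where
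$\varphi:\R^d\to\R$ is convex and locally $C^s$ with $s>2$. Regarded as measures
on $\T^d$, they have a midpoint potential with $[\psi^*]_s<\infty$.
\end{proposition}

\begin{corollary}\label{cor:euclid}
Suppose in addition that $s>d/2$ and that both densities are bounded. Fix
$A\ge c_0[\psi^*]_s$, and let $J=\lceil\log_2n/(2s)\rceil$,
$L=\lceil\log_2n\rceil$ and $\gamma_{t,j}=b_j/\sqrt n$. Then
$\EX|\hW_n-W|=O(n^{-1/2})$, and the expected running time is $O(n\log^3n)$.
Accuracy $\delta$ therefore costs $O(\delta^{-2}\log^3(1/\delta))$ operations.
\end{corollary}

\section{Related Work and Discussions}\label{sec:related}

We begin with batch estimation of the distance. Chizat et al.\ proved the
following result, in which $\widetilde O$ hides logarithmic factors.

\medskip\noindent{\bf Theorem A} \cite{Chizat}. {\em For distributions supported
in a subset of $\R^d$ of diameter one, the squared Wasserstein distance between
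the empirical measures satisfies the bound (\ref{eq:rate}). Sinkhorn's algorithm
on the samples estimates $W$ to accuracy $\delta$, with high probability, in
$\widetilde O(\delta^{-\max(6,d+2)})$ operations.}

\medskip
Almost-linear minimum-cost flow \cite{Flow} on the full cost matrix lowers this
to $\delta^{-\max(4,d)-o(1)}$. Near-linear geometric algorithms exist for the
cost $|x-y|$ \cite{KNP}, but they use the triangle inequality. For the squared
cost in the plane, \cite{LR} needs $n^{5/4}$ times a polynomial in $\log n$ and
the inverse relative accuracy. One may also bin the data on an $m^d$ grid and
solve the flow problem of \cite{Auricchio}, which has order $m^{d+1}$ arcs.
Even if binning costs only $m^{-2}$ in accuracy, this network has size
$\delta^{-(d+1)/2}$. For bounded densities and $d\ge4$, the bound
$\widetilde O(\delta^{-d/2})$ of Corollary \ref{cor:all} is polynomially
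smaller than all of these. For singular measures we claim no gain in time over
flow algorithms.

Next we consider smooth problems. Vacher et al.\ \cite{Vacher} obtain accuracy
$\delta$ from $\widetilde O(\delta^{-2})$ samples in $\widetilde O(\delta^{-4})$
operations, when the smoothness is large compared with $d$. They assume smooth
densities, whereas we assume a smooth potential directly. Corollary
\ref{cor:euclid} brings the exponent of the running time down to that of the
sample size. For maps, the estimator of \cite{HR} is minimax up to logarithms.
It minimizes a wavelet semi-dual objective that involves Legendre transforms.
The minimax estimators of \cite{MBNW} solve a continuous transport problem
between density estimates. Among estimators designed for computation, that of
\cite{PNW} takes at least quadratic time and has a slower rate. That of
\cite{Muzellec} solves a semidefinite program and approaches the minimax rate
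at high smoothness. Theorem \ref{thm:map} attains the rate on the torus for
every $s>2$, in one pass.

Among online methods, \cite{Genevay} runs kernel stochastic gradient ascent on
the entropic dual. Online Sinkhorn \cite{MP} takes quadratic time, with
constants exponential in the inverse regularization. Its rate was corrected,
and its representation compressed, in \cite{WPS}. These guarantees concern a
fixed positive regularization.

Finally, several of our ingredients are known. The functional $\cD$ is the dual
of a two-measure barycenter problem \cite{AC}, and \cite{Staib} applies
stochastic ascent to such duals on a fixed grid. Sobolev preconditioning of
transport duals appears in \cite{JL}, and gradient steps run separately at each
scale appear in \cite{GG}. Without the projection, (\ref{eq:update}) moves along
the difference of two sections of a wavelet kernel, a form of update used in
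\cite{YZ} to learn a function modulo constants. The weights $w_t$ come from
\cite{LSB}. Definition \ref{def:search} is a branch-and-bound scheme, whose cost
is governed by the number of near-optimal cells \cite{Munos}. That random linear
terms make near-optimal solutions rare is a theme of smoothed analysis
\cite{BV}. In our setting no perturbation has to be added. The new sample enters
the inner problem as a linear term, and it is independent of the current
potential because the algorithm is online.

\section{Error Decomposition and Technical Estimates}\label{sec:tech}

Write $\ell_t=\ell(\psi_t,x_t,y_t)$. Since $\sum_tw_t=1$,
\begin{equation}\label{eq:decomp}
\hW_n-W=\sum_{t=1}^nw_t(v_t-\ell_t)+\sum_{t=1}^nw_t(\ell_t-\cD(\psi_t))
-\sum_{t=1}^nw_t\cG(\psi_t).
\end{equation}
The first sum is the {\em search error}. For a deterministic $\bar\psi\in\cB$,
we split $\cG(\psi_t)$ into the {\em approximation error} $\cG(\bar\psi)$ and the
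difference $\cD(\bar\psi)-\cD(\psi_t)$. This difference and the second sum make
up the {\em sample error}.

\subsection{Estimation of the search error and cost}

Let $\Gamma_l=2^{-l}\Z^d\cap[-1,2]^d$. Then $S_l\subseteq U_l\subseteq\Gamma_l$
and $|\Gamma_l|\le4^d2^{ld}$.

\begin{lemma}\label{lem:search}
Fix $\psi\in\cB$, and let $\hat z=\Search(\psi,x)$.

(a) We have $\hat z\in S_L$ and $F(\hat z)\le\min_{\R^d}F+\tau_L$. Every
$z\in S_l$ satisfies $|\nabla F(z)|\le M\sqrt d\,2^{-l}$. The search costs at
most $C2^{Ld}L^2$ operations.

(b) If $x$ is random with density at most $\rho$, then
\begin{equation}\label{eq:smallball}
\EP(z\in S_l)\le\rho\,(M\sqrt d\,2^{-l-1})^d\qquad\text{for each }z\in\Gamma_l,
\end{equation}
and the expected cost is at most $C\rho M^dL^3$.
\end{lemma}

\begin{proof}
As $\psi$ is periodic, $F$ has a global minimizer $z^\circ$ with
$|z^\circ-x|_\infty\le1/2$. By (\ref{eq:apriori}), $\nabla F$ is $M$-Lipschitz.
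We claim that $U_l$ contains a point $z^l$ with
$|z^l-z^\circ|_\infty\le2^{-l-1}$. This holds for $l=0$, because
$z^\circ\in[-1/2,3/2]^d$. If it holds for $l$, then $\nabla F(z^\circ)=0$ gives
\begin{equation}\label{eq:near}
F(z^\circ)\le\min_{U_l}F\le F(z^l)\le F(z^\circ)+\tfrac M2\,d\,4^{-l-1}=F(z^\circ)+\tau_l .
\end{equation}
Hence $z^l\in S_l$. One of the points of $z^l+2^{-l-1}\{-1,0,1\}^d$ is within
$2^{-l-2}$ of $z^\circ$ in every coordinate, which proves the claim. At $l=L$,
(\ref{eq:near}) gives the accuracy of $\hat z$.

By (\ref{eq:near}), each $z\in S_l$ has $F(z)\le F(z^\circ)+2\tau_l$. A gradient
step of length $1/M$ shows that, for all $z\in\R^d$,
\begin{equation}\label{eq:descent}
|\nabla F(z)|^2\le2M\bigl(F(z)-\min F\bigr).
\end{equation}
Thus $|\nabla F(z)|^2\le4M\tau_l\le M^2d\,4^{-l}$ on $S_l$.

By (W1) and (W4), one value of $F$ costs $O(L^2)$ operations. Removing
duplicates with a search tree costs $O(L)$ per point. The total cost is
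therefore at most $CL^2\sum_{l=0}^L|S_l|$, and $|S_l|\le|\Gamma_l|$ completes (a).

For (b), note that $\nabla F(z)=4(z-x)+\nabla\psi(z)$. The event $z\in S_l$
thus forces
\[
\bigl|x-z-\tfrac14\nabla\psi(z)\bigr|\le M\sqrt d\,2^{-l-2}.
\]
For fixed $z$ and $\psi$, this confines $x$ to a fixed cube of side
$M\sqrt d\,2^{-l-1}$, which proves (\ref{eq:smallball}). Summing over $\Gamma_l$
gives $\EX|S_l|\le\rho(2M\sqrt d)^d$ at every level.
\end{proof}

Since $\cB=-\cB$, the lemma applies to both searches in a step. In particular,
\begin{equation}\label{eq:v}
\ell_t\le v_t\le\ell_t+2\tau_L .
\end{equation}

\subsection{Estimation of the sample error}

\begin{lemma}\label{lem:mart}
For any step sizes,
$\EX|\hW_n-W|\le2\tau_L+CAn^{-1/2}+\sum_tw_t\,\EX\,\cG(\psi_t)$.
\end{lemma}

\begin{proof}
The function $\psi_t$ depends only on the first $t-1$ pairs, so the variables
$\ell_t-\cD(\psi_t)$ are martingale differences. Each minimum in (\ref{eq:loss})
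lies in $[-\|\psi\|_\infty,\|\psi\|_\infty]$, so $|\ell_t|\le4c_0^2A$ by
(\ref{eq:apriori}). Since $\sum_tw_t^2\le w_n\le2/n$, the second sum in
(\ref{eq:decomp}) has second moment at most $CA^2/n$. The other two sums are
handled by (\ref{eq:v}) and (\ref{eq:gap}).
\end{proof}

\begin{lemma}\label{lem:step}
Let $\bar\psi\in\cB$ have coefficients $\bar\theta_\lambda$, and let
$\Delta_{t,j}=\EX\sum_{\lambda\in\Lambda_j}(\theta_{t,\lambda}-\bar\theta_\lambda)^2$.
Then
\[
\EX\,\cG(\psi_t)\le\cG(\bar\psi)+2\tau_L+\sum_{j=0}^J
\Bigl(\frac{\Delta_{t,j}-\Delta_{t+1,j}}{2\gamma_{t,j}}+2c_0^3\gamma_{t,j}2^{jd}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $g_\lambda=\phi_\lambda(z_t)-\phi_\lambda(z_t')$. Use $z_t,z_t'$ as trial
points in $\ell(\bar\psi,x_t,y_t)$, and then (\ref{eq:v}), to get
\[
\ell(\bar\psi,x_t,y_t)\le v_t+\sum_\lambda(\bar\theta_\lambda-\theta_{t,\lambda})g_\lambda
\le\ell_t+2\tau_L+\sum_\lambda(\bar\theta_\lambda-\theta_{t,\lambda})g_\lambda .
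\]
The projection in (\ref{eq:update}) does not increase the distance to
$\bar\theta_\lambda$. Hence, for $\lambda\in\Lambda_j$,
\[
(\bar\theta_\lambda-\theta_{t,\lambda})g_\lambda\le
\frac{(\theta_{t,\lambda}-\bar\theta_\lambda)^2-(\theta_{t+1,\lambda}-\bar\theta_\lambda)^2}{2\gamma_{t,j}}
+\frac{\gamma_{t,j}}2g_\lambda^2 .
\]
By (W1), $\sum_{\lambda\in\Lambda_j}g_\lambda^2\le4c_0^32^{jd}$. It remains to
take expectations, using $\EX\,\ell(\bar\psi,x_t,y_t)=\cD(\bar\psi)$ and
$\EX\,\ell_t=\EX\,\cD(\psi_t)$.
\end{proof}

\subsection{Estimates of the approximation error}

Adding a constant to $\psi$ does not change $\cD(\psi)$, so midpoint potentials
may be taken to have mean zero.

\begin{lemma}\label{lem:approx}
Let $\psi^*$ be a midpoint potential with mean zero and $c_0[\psi^*]_s\le A$.
Let $\bar\psi$ be its wavelet expansion up to level $J$. Then $\bar\psi\in\cB$,
\[
\|\nabla^i(\bar\psi-\psi^*)\|_\infty\le c_0^2A2^{-J(s-i)}\quad(i=0,1),
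\qquad\cG(\bar\psi)\le2c_0^2A2^{-Js}.
\]
\end{lemma}

\begin{proof}
By (W2), the coefficients of level $j$ are at most $b_j$ in absolute value. By
(W1), that level contributes at most $c_0^2A2^{-j(s-i)}$ to the $i$th
derivative. Sum over $j>J$, using $s-i\ge1$. The last bound follows from
$|\cD(\bar\psi)-\cD(\psi^*)|\le2\|\bar\psi-\psi^*\|_\infty$.
\end{proof}

For smooth maps the gap $\cG$ is quadratic. To show this we use an explicit
potential, whose properties are verified in the Appendix.

\begin{lemma}\label{lem:explicit}
Let $\varphi:\R^d\to\R$ be convex and locally $C^s$ with $s>2$. Put
$T=\nabla\varphi$, $Z(x)=(x+T(x))/2$ and
\begin{equation}\label{eq:psi0}
\psi_0(z)=\sup_{x\in\R^d}\{|x|^2-2\varphi(x)-2|x-z|^2\}.
\end{equation}
Then $Z$ is a diffeomorphism of $\R^d$, $\psi_0$ is locally $C^s$, and
$\nabla\psi_0(z)=4(Z^{-1}(z)-z)$. At $z=Z(x)$, with $H=\nabla^2\varphi(x)$,
\begin{equation}\label{eq:hess}
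4I+\nabla^2\psi_0=8(I+H)^{-1},\qquad4I-\nabla^2\psi_0=8H(I+H)^{-1}.
\end{equation}
Both $2|x-\cdot|^2+\psi_0$ and $2|T(x)-\cdot|^2-\psi_0$ attain their minima at $Z(x)$.
\end{lemma}

\begin{lemma}\label{lem:quad}
Under Assumption \ref{ass:smooth}, $\psi^*=\psi_0-\int_{\T^d}\psi_0$ is a
midpoint potential, and $[\psi^*]_s$ is bounded in terms of $d,s,\kappa$. For
every $\psi\in\cB$,
\[
\frac{\|\nabla(\psi-\psi^*)\|_2^2}{M\kappa^{d+1}}\le\cG(\psi)\le
\frac\kappa4\,\|\nabla(\psi-\psi^*)\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Since $|x|^2-2\varphi(x)=-2u(x)$ is periodic, so is $\psi_0$. By periodicity,
$[u]_s$ bounds the derivatives of $u$ of orders $1,\ldots,\lceil s\rceil-1$. As
$\nabla Z\succeq I/2$, the inverse function theorem and the formula for
$\nabla\psi_0$ then bound $[\psi^*]_s$. Lemma \ref{lem:explicit} gives
$\ell(\psi^*,x,T(x))=|x-T(x)|^2$. Hence
$\cD(\psi^*)=\int|x-T(x)|^2d\alpha\ge W$, and equality holds by (\ref{eq:gap}).

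Let $e=\psi-\psi^*$, $F_x=2|x-\cdot|^2+\psi$ and $F_x'=2|T(x)-\cdot|^2-\psi$.
The terms in $\psi$ cancel in $F_x(Z(x))+F_x'(Z(x))=|x-T(x)|^2$. Therefore
\begin{equation}\label{eq:brackets}
\cG(\psi)=\int\bigl[F_x(Z(x))-\min F_x\bigr]+\bigl[F_x'(Z(x))-\min F_x'\bigr]\,d\alpha(x).
\end{equation}
The gradients of $F_x$ and $F_x'$ at $Z(x)$ are $\pm\nabla e(Z(x))$. By
(\ref{eq:descent}), each bracket is at least $|\nabla e(Z(x))|^2/(2M)$. The map
$Z$ induces a diffeomorphism of $\T^d$ with Jacobian determinant at most
$\kappa^d$. So the law of $Z(x)$ on $\T^d$ has density at least $\kappa^{-d-1}$,
which gives the lower bound.

By (\ref{eq:hess}), $F_x-e$ is $(4/\kappa)$-strongly convex, and its minimizer
is $Z(x)$. Hence
\[
F_x(z)-F_x(Z(x))\ge\frac2\kappa|z-Z(x)|^2-\|\nabla e\|_\infty|z-Z(x)|
\ge-\frac\kappa8\|\nabla e\|_\infty^2 .
\]
The same holds for $F_x'$, and (\ref{eq:brackets}) gives the upper bound.
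\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

We first prove the upper bounds.

\medskip\noindent{\bf Proof of Theorem \ref{thm:general}.}
Take $\bar\psi$ from Lemma \ref{lem:approx}. All coefficients of level $j$ lie
in $[-b_j,b_j]$, so $\Delta_{t,j}\le C2^{jd}b_j^2$. The weights increase, and
summation by parts gives
\[
\sum_tw_t(\Delta_{t,j}-\Delta_{t+1,j})\le w_n\max_t\Delta_{t,j}\le C2^{jd}b_j^2/n .
\]
With $\gamma_{t,j}=b_j/\sqrt n$, Lemmas \ref{lem:step} and \ref{lem:approx} yield
\[
\sum_tw_t\,\EX\,\cG(\psi_t)\le2c_0^2A2^{-Js}+2\tau_L+\frac C{\sqrt n}\sum_{j=0}^J2^{jd}b_j .
\]
Lemma \ref{lem:mart} now proves (a).

For (b), initializing the coefficients costs $C2^{Jd}$. Each step consists of
two searches and $O(L^2)$ further operations. The pair $(x_t,y_t)$ is
independent of $\psi_t$, so Lemma \ref{lem:search} applies conditionally on
$\psi_t$. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollaries \ref{cor:all} and \ref{cor:euclid}.}
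In Corollary \ref{cor:all}, Proposition \ref{prop:mid} supplies $\psi^*$. We have
$M+L\le C\log n$, $\tau_L\le d\,4^{-J}/8$, $2^{Jd}\le Cn$ and
$2^{Ld}\le CnM^{d/2}$. The sum $\sum_{j\le J}2^{j(d/2-2)}$ is $O(1)$ for $d\le3$,
$O(J)$ for $d=4$, and $O(2^{J(d/2-2)})$ for $d\ge5$. In Corollary
\ref{cor:euclid}, both $M$ and $\sum_j2^{j(d/2-s)}$ are bounded. Moreover,
$2^{-Js}\le n^{-1/2}$, $\tau_L=O(n^{-2})$ and $2^{Jd}=O(n)$. In each case we
substitute these bounds into Theorem \ref{thm:general}. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:map}.}
In this proof constants may also depend on $\kappa$. Let $\psi^*$ be given by
Lemma \ref{lem:quad}, and choose $A=A(d,s,\kappa)\ge c_0[\psi^*]_s$. Since $s>2$,
we have $M\le\bar M:=4+c_0^2A/(1-2^{2-s})$. Put $\mu=2c_0\bar M\kappa^{d+1}$ and
$\eta_t=\mu/(t+1)$. With $\bar\psi$ from Lemma \ref{lem:approx}, define
\[
a_t=\sum_{j=0}^J4^j\Delta_{t,j},\quad G_t=\EX\,\cG(\psi_t),\quad
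b=\cG(\bar\psi)+2\tau_L,\quad\sigma^2=4c_0^3\sum_{j=0}^J2^{j(d-2)}.
\]
Lemma \ref{lem:step} reads $a_{t+1}+2\eta_tG_t\le a_t+2\eta_tb+\eta_t^2\sigma^2$.
Lemma \ref{lem:quad} and (W3) give $G_t\ge2a_t/\mu$. Therefore
\[
a_{t+1}+\eta_tG_t\le\frac{t-1}{t+1}\,a_t+2\eta_tb+\eta_t^2\sigma^2 .
\]
Multiply by $t(t+1)$, sum over $t\le n$, and divide by $n(n+1)$. The terms in
$a_t$ telescope, leaving
\begin{equation}\label{eq:fast}
a_{n+1}+\frac\mu2\sum_tw_tG_t\le\mu b+\frac{\mu^2\sigma^2}n\le Cr_n .
\end{equation}
In the last step we used the choice of $J$ and the bound
$b\le C(2^{-2J(s-1)}+n^{-2})$, which follows from Lemmas \ref{lem:approx} and
\ref{lem:quad}. Lemma \ref{lem:mart} now gives the estimate for $\hW_n$.

We turn to the map. Let $e=\psi_{n+1}-\psi^*$. By (\ref{eq:fast}), (W3) and
Lemma \ref{lem:approx}, $\EX\|\nabla e\|_2^2\le Cr_n$. Condition on $\psi_{n+1}$,
and let $\hat z(x)=\Search(\psi_{n+1},x)$. The function $2|x-\cdot|^2+\psi^*$ is
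$(4/\kappa)$-strongly convex with minimizer $Z(x)$. By Lemma
\ref{lem:search}(a), its gradient at $\hat z(x)$ has norm at most
$C2^{-L}+|\nabla e(\hat z(x))|$. Thus
\begin{equation}\label{eq:pointwise}
|\widehat T_n(x)-T(x)|=2|\hat z(x)-Z(x)|\le C\bigl(2^{-L}+|\nabla e(\hat z(x))|\bigr).
\end{equation}
Since $\hat z(x)\in S_L$, (\ref{eq:smallball}) implies
\[
\int|\nabla e(\hat z(x))|^2d\alpha(x)\le C2^{-Ld}\sum_{z\in\Gamma_L}|\nabla e(z)|^2
\le C\bigl(\|\nabla e\|_2^2+4^{-L}\bigr).
\]
For the second inequality, compare each term with the integral over
$z+[0,2^{-L}]^d$. This is possible because $\nabla e$ is periodic and, by
(\ref{eq:apriori}) and (\ref{eq:hess}), $M$-Lipschitz. Squaring
(\ref{eq:pointwise}), integrating and taking expectations proves the bound for
$\widehat T_n$.

Finally, $\beta$ has density at most $\kappa^{d+1}$, and
$2^{Jd}\le Cn^{d/(2s-4+d)}\le Cn$. The time bounds follow from Theorem
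\ref{thm:general}(b) and Lemma \ref{lem:search}(b). \hfill$\Box$

\medskip
Next we prove the two regularity statements. The first uses the known fact that
convex envelopes preserve semiconcavity \cite{KK}, and we include the argument.

\medskip\noindent{\bf Proof of Proposition \ref{prop:mid}.}
By Kantorovich duality \cite{Villani}, there are continuous periodic $f,g$ with
$\int f\,d\alpha+\int g\,d\beta=W$ and $f(x)+g(y)\le|x-y|^2$ for all
$x,y\in\R^d$. Define the periodic functions
\[
\psi_-(z)=\sup_x\{f(x)-2|x-z|^2\},\qquad\psi_+(z)=\inf_y\{2|y-z|^2-g(y)\}.
\]
Since $|x-y|^2\le2|x-z|^2+2|y-z|^2$, we have $\psi_-\le\psi_+$. Moreover,
$\psi_-+2|\cdot|^2$ is convex and $\psi_+-2|\cdot|^2$ is concave. Let
\[
\psi^*(z)=\inf_\xi\EX\bigl[\psi_+(z+\xi)+2|\xi|^2\bigr],
\]
where $\xi$ ranges over finitely supported random vectors with mean zero. This
function is periodic, and $\psi^*+2|\cdot|^2$ is the convex envelope of
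$\psi_++2|\cdot|^2$. In particular $\psi_-\le\psi^*\le\psi_+$. Also,
\[
\psi^*(z)-2|z|^2=\inf_\xi\EX\bigl[\psi_+(z+\xi)-2|z+\xi|^2+4|\xi|^2\bigr]
\]
is an infimum of concave functions, and so is concave. Every mollification of
$\psi^*$ thus has Hessian between $-4I$ and $4I$, and passing to the limit gives
$[\psi^*]_2\le4$. The inequalities $\psi_-\le\psi^*\le\psi_+$ imply
$\ell(\psi^*,x,y)\ge f(x)+g(y)$. Hence $\cD(\psi^*)\ge W$. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{prop:euclid}.}
Let $r=1/10$, and let $B_R$ denote the closed ball of radius $R$ about the
origin. Use the notation of Lemma \ref{lem:explicit}. For $x$ in the support of
$\alpha$, the points $x,T(x),Z(x)$ lie in $B_r$. Fix one such midpoint $z_0$,
and shift $\psi_0$ so that $\psi_0(z_0)=0$. Take a smooth $\chi$ with
$0\le\chi\le1$, equal to one on $B_{3r}$ and supported in $B_{4r}$. Let $\psi^*$
be the periodization of $\chi\psi_0$, so that $[\psi^*]_s<\infty$.

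Let $f(x)=\min_z\{2|x-z|^2+\psi_0(z)\}$. The trial point $z_0$ gives
$f(x)\le8r^2$. We claim that $2|x-z|^2+\psi^*(z)\ge f(x)$ for every $z$. If
$z\in k+B_{4r}$ with $k\in\Z^d$, then $|x-(z-k)|\le1/2$, so replacing $z$ by
$z-k$ does not increase the left side. We may thus assume
$\psi^*(z)=\chi(z)\psi_0(z)$. On $B_{3r}$ the claim is immediate. Elsewhere the
left side is a convex combination of $2|x-z|^2+\psi_0(z)\ge f(x)$ and
$2|x-z|^2\ge8r^2\ge f(x)$, and the claim follows. The same argument applies to
$T(x)$ and $-\psi_0$. By Lemma \ref{lem:explicit},
$\cD(\psi^*)\ge\int|x-T(x)|^2d\alpha\ge W$. \hfill$\Box$

\medskip
For the lower bound we reduce to estimating a sum of absolute values, as in the
bounds of \cite{MNW,NWR} for unrestricted measures. Fix an integer $m\ge1$, and
let $K=m^d$ and $h=1/(m(4+\sqrt{d+8}))$. At each of the $K$ points $p_k$ of the
grid $m^{-1}\Z^d$ in $\T^d$, place the cubes
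\[
Q_k^-=p_k+[0,h]^d,\qquad Q_k^+=Q_k^-+(2h,0,\ldots,0).
\]
For $\omega\in[-1/2,1/2]^K$, let $\beta_\omega$ spread mass $(1\pm\omega_k)/(2K)$
uniformly on $Q_k^\pm$. Its density is at most $1/(Kh^d)=\rho_d$. The next lemma
is proved in the Appendix.

\begin{lemma}\label{lem:gadget}
We have $W_2^2(\beta_0,\beta_\omega)=\frac{h^2}K\sum_kq(\omega_k)$, where
$|a|/2\le q(a)\le|a|/2+3a^2$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Take $\alpha=\beta_0$. For two laws $\EP_0,\EP_1$ of the data and any reals
$W_0,W_1$, the triangle inequality gives
\begin{equation}\label{eq:lecam}
\max_i\EX_i|\widetilde W-W_i|\ge\tfrac12|W_1-W_0|\bigl(1-\mathrm{TV}(\EP_0,\EP_1)\bigr).
\end{equation}
First let $m=1$ and $\omega\in\{0,1/(2\sqrt n)\}$. The two values of $W$ differ
by at least $h^2/(4\sqrt n)$. The $\chi^2$-divergence of the data laws is
$(1+1/(4n))^n-1<1$, so $\mathrm{TV}\le1/2$. This proves the bound $cn^{-1/2}$.

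Now let $m=\lceil n^{1/d}\rceil$ and $N=\lceil\log_2n\rceil+2$. We use
\cite[Lemma 1]{CL}, together with Bernstein's theorem on the polynomial
approximation of $|a|$. They give an absolute constant $c_1\in(0,1]$ and laws
$\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $N$ and
$\int|a|\,d\nu_1-\int|a|\,d\nu_0\ge c_1/N$. Put $\varepsilon=c_1/(12N)$. Under
prior $i$, let the variables $\omega_k/\varepsilon$ be i.i.d.\ with law $\nu_i$,
and let $W_i$ be the prior mean of $W$. Lemma \ref{lem:gadget} gives
$0\le q(\omega_k)\le\varepsilon$ and
\[
W_1-W_0\ge h^2\Bigl(\frac{\varepsilon c_1}{2N}-3\varepsilon^2\Bigr)=3h^2\varepsilon^2,
\qquad\EX_i|W-W_i|\le\frac{h^2\varepsilon}{\sqrt K}.
\]
The indices $k$ of the sets $Q_k^-\cup Q_k^+$ that contain $y_1,\ldots,y_n$ are
uniform and independent of $\omega$. Given these indices, the likelihood
factorizes over $k$. The $k$th factor is a polynomial in $\omega_k$ whose degree
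is the number of samples with index $k$. The two mixture laws therefore agree
unless some index occurs more than $N$ times. As $K\ge n$,
\[
\mathrm{TV}(\EP_0,\EP_1)\le K\binom n{N+1}K^{-N-1}\le\frac n{(N+1)!}\le\frac14 .
\]
By (\ref{eq:lecam}), one of the two Bayes risks is at least
$h^2(\frac98\varepsilon^2-\varepsilon/\sqrt n)$. For large $n$ this is at least
$h^2\varepsilon^2\ge cn^{-2/d}(\log n)^{-2}$. \hfill$\Box$

\section{Conclusion}\label{sec:conclusion}

In fixed dimension and for bounded densities, the squared Wasserstein distance
can be estimated at the optimal rate in essentially the time needed to read the
samples. The same holds for smooth transport maps on the torus. Both results
come from one pass of stochastic ascent on a midpoint potential.

Three questions remain. First, for singular measures MIDAS keeps its accuracy,
but we prove only a near-quadratic time bound, because (\ref{eq:smallball})
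fails. Second, Theorem \ref{thm:map} uses known values of $s$ and $\kappa$ and a
domain without boundary. It would be useful to have an adaptive version on
general domains. Finally, the search bound contains the factor $(M\sqrt d)^d$,
and we do not know how far this dependence on $d$ can be reduced.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:explicit}.}
Let $\Phi=|\cdot|^2/4+\varphi/2$. Then $Z=\nabla\Phi$ and
$\nabla^2\Phi=(I+H)/2\succeq I/2$. So $Z$ is a diffeomorphism, and its inverse is
the gradient of the convex conjugate $\Phi^*$. Expanding the square in
(\ref{eq:psi0}) gives $\psi_0=4\Phi^*-2|\cdot|^2$, and the formula for
$\nabla\psi_0$ follows. The inverse function theorem gives the regularity of
$\psi_0$ and $\nabla^2\psi_0(Z(x))=8(I+H)^{-1}-4I$, which is (\ref{eq:hess}).

The two functions in the last assertion are convex by (\ref{eq:hess}). At
$z=Z(x)$ their gradients are $4(z-x)+4(x-z)$ and $4(z-T(x))-4(x-z)$. Both vanish,
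since $2z=x+T(x)$. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem:gadget}.}
Each block $Q_k^-\cup Q_k^+$ has diameter $h\sqrt{d+8}$. Distinct blocks are at
distance at least $1/m-3h>h\sqrt{d+8}$, and both measures give each block mass
$1/K$. Suppose that an optimal plan moves mass between blocks. The flow between
blocks is then a nonzero circulation, so it contains a directed cycle. Choose a
pair in the support of the plan on each edge of the cycle. Rematching these
points within blocks strictly lowers their total cost, which contradicts
cyclical monotonicity \cite{Villani}. Hence optimal plans stay within blocks.

Within a block the distance is Euclidean, because $3h<1/2$. Both measures are
products there, and they agree in the last $d-1$ coordinates. The block
therefore contributes $h^2q(\omega_k)/K$, where $q(a)$ is the squared Wasserstein
distance on the line between
\[
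\tfrac12\mathrm{Unif}[0,1]+\tfrac12\mathrm{Unif}[2,3]\quad\text{and}\quad
\tfrac{1-a}2\mathrm{Unif}[0,1]+\tfrac{1+a}2\mathrm{Unif}[2,3].
\]
By symmetry we may take $a\ge0$. The two quantile functions are piecewise
linear, and we compare them at their break points. On $((1-a)/2,1/2)$ their
difference lies in $[1,1+a]$, and elsewhere it is at most $a$ in absolute value.
Since $q(a)$ is the integral of the squared difference,
\[
\frac a2\le q(a)\le\frac a2(1+a)^2+a^2\le\frac a2+3a^2 .
\]
\hfill$\Box$

\end{document}
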